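# Anytime Monte-Carlo search of random game trees at the cost of alpha-beta

Claude

*Autonomous unpublished manuscript*

**Abstract :**

This paper studies the many-armed bandit whose arms are the leaves of a two-player game tree. With $n$ moves per position, depth $d$ and i.i.d. leaf values, alpha-beta has a branching factor $\lambda\sim n/\log n$. When leaves only return Bernoulli rewards, the available bounds on the number of playouts are at least $n^d$. We show that the noise costs only a factor independent of the depth. If the reward probabilities are i.i.d. with a density bounded above and below on an interval, an anytime algorithm finds the best move, and the whole line of best play, at any fixed confidence in $O(\lambda^d)$ playouts. This order is optimal. The expected loss after $N$ playouts is $O(N^{-\alpha})$ at every depth, with the best possible exponent $\alpha=\log n/\log\lambda-1$. Constants depend on $n$ and on the density bounds. A second result covers trees of any shape, whose independent leaves have bounded densities and can fall on either side of a given threshold. Comparing the game value with that threshold then costs no more than noiseless random-order pruning, up to polynomial factors in $n$ and $d$.

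## 1 Introduction

In a many-armed bandit, the arms are too numerous to be all estimated within the available time. Teytaud *et al.* (2007) studied this problem for an unknown horizon, with reward probabilities drawn uniformly in $[0,1]$ (the easy setting) or in $[0,\epsilon]$ (the difficult setting). One of their motivations was computer Go (Wang & Gelly (2007)), where most of an exponentially large tree must remain unvisited. Their theorems concern a single node of that tree. They also found that failure-based strategies, which keep an arm until it fails (Berry *et al.* (1997)), degrade when the best arms are themselves noisy.

This paper considers the whole tree. Arms drawn in the same way are placed at the leaves of a minimax tree with $n$ moves per position and depth $d$. The question is how many playouts are needed to choose a move.

The answer is classical when a leaf reveals its exact value: the optimal branching factor is a number $\lambda<n$, reached by alpha-beta (Pearl (1982); Tarsi (1983)). Noise appears to destroy this gain. The moves at the root differ by about $s^{-d}$, where $s=n/\lambda$. A leaf at distance $\Delta$ from the game value takes about $\min(\Delta^{-2},s^{2d})$ playouts to classify at that precision, which is of order $s^d$ on average. Classifying the $\lambda^d$ leaves visited by alpha-beta thus costs about $(\lambda s)^d=n^d$, the size of the unpruned tree.

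The first contribution is a failure-based test that avoids this cost. A move is kept until it is refuted, but the other moves receive a small share of the playouts. An expensive leaf is then abandoned unless the outcome depends on it. In any tree with independent, non-degenerate leaves, this test matches noiseless random-order pruning up to polynomial factors (Theorem 1).

The second and main contribution concerns uniform trees with i.i.d. leaves whose density is bounded above and below. An anytime algorithm finds the best move in $O(\lambda^d)$ playouts without knowing the distribution (Theorem 2), and no algorithm does better (Theorem 3). Monte-Carlo search therefore has the same optimal branching factor as exact search, in both the easy and the difficult setting.

Section 2 fixes the notation and reviews earlier work. Section 3 treats arbitrary trees and section 4 uniform trees. Section 5 discusses the rates and the limits of the results.

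## 2 State of the art

This section first describes the bandit problem, then its noiseless counterpart.

### 2.1 Bandits on game trees

Each internal node is a max node or a min node, and the root is a max node. Each leaf $\ell$ has an unknown reward probability $p_\ell$. A *playout* selects a leaf and returns an independent Bernoulli$(p_\ell)$ reward. The minimax value of a node $v$, computed from the $p_\ell$, is noted $\mathrm{val}(v)$.

After $N$ playouts, an anytime algorithm recommends a child $J$ of the root. Its *loss* is $\mathrm{val}(\text{root})-\mathrm{val}(J)$. The *principal line* is the path from the root along which both players play optimally.

Two families of algorithms are available:

- **UCT** (Kocsis & Szepesvári (2006)) runs a bandit algorithm in each node. It can be extremely slow in the worst case (Coquelin & Munos (2007)).
- **Identification algorithms** eliminate or compare leaves using their empirical means. They have been analysed at fixed confidence (Teraoka *et al.* (2014); Garivier *et al.* (2016); Kaufmann & Koolen (2017); Huang *et al.* (2017)) and at fixed budget (Li *et al.* (2026)).

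To our knowledge, the finite-sample guarantees of these methods all charge at least a constant for every leaf. None gives a branching factor below $n$.

### 2.2 Game trees with exact leaves

Fix a threshold $\theta$. The *sign* of a node is the sign of $\mathrm{val}(v)-\theta$. A child is *winning* if it has the sign wanted by the player who chooses it ($+$ for max, $-$ for min), and *refuted* otherwise.

A leaf is *pivotal* for an ancestor $v$ if changing its sign changes the sign of $v$. Equivalently, all siblings along the path from the leaf up to $v$ are refuted. This event does not depend on the leaf itself.

The SOLVE procedure (Pearl (1980)) is the tree version of the failure strategy. It determines the signs of the children recursively, here in uniformly random order, and stops at the first winning one.

A *uniform tree* has $n\ge2$ children per internal node, alternating max and min levels, and all its leaves at depth $d$. Let $\xi\in\,]0,1[$ solve $\xi^n=1-\xi$, and define

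$$\lambda=\sum_{j=0}^{n-1}\xi^j=\xi^{1-n},\qquad s=\frac n\lambda=n\xi^{n-1}>1,\qquad \alpha=\frac{\log s}{\log\lambda}.$$

For i.i.d. continuous leaves, $\lambda$ is the optimal branching factor of exact search (Pearl (1982); Tarsi (1983)). The root value fluctuates on the scale $s^{-d}$ (Ali Khan *et al.* (2005)).

The arithmetic-geometric mean inequality gives $\lambda>n\xi^{(n-1)/2}=n/\sqrt\lambda$. Hence

$$s^2<\lambda,\qquad \sqrt n<\lambda,\qquad \alpha<\tfrac12. \tag{1}$$

Several ideas used below come from earlier work:

- Reducing minimax search to threshold tests is due to Pearl (1980) and Plaat *et al.* (1996).
- Sharing effort between children appears in Charikar *et al.* (2002), for leaves with known prices.
- Raising the confidence with the height follows Feige *et al.* (1994).
- Two arguments on influences are taken from O'Donnell & Servedio (2007) and O'Donnell *et al.* (2005). They are recalled where needed.

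## 3 Failure-Based Tests in Arbitrary Trees

This section shows that noise does not change the exponential cost of a threshold test.

**Theorem 1: arbitrary trees.** *Consider a tree of depth at most $d$ with at most $n\geq 2$ children per node. Assume that the $p_\ell$ are independent, with densities at most $\kappa$, and that $\rho\le P(p_\ell>\theta)\le1-\rho$ for every leaf. Let $K$ be the expected number of leaves read by SOLVE when it has access to the exact $p_\ell$.*

*For every $\delta\in\,]0,1[$ there is a test, with parameters depending only on $n,d,\delta$, such that for all $N\ge2$ the probability of not having returned the correct sign of the root after $N$ playouts is at most*

$$\delta+C_0\sqrt{\frac{Q\,K\log^3N}{N}},\qquad Q=d^3n^6\kappa^2\rho^{-2}\log(n^d/\delta),$$

*where $C_0$ is a universal constant.*

**Proof:** We use the test of Table 1 without its line 4, with $g_h=g=dn^2$ and $r=\lceil\log(n^d/\delta)\rceil$. A test is a process which can be suspended after any playout and resumed later.

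> **TEST$(v,\theta)$**, with integer parameters $r$ and $(g_h)$.
>
> *If $v$ is a leaf:* for $k=1,2,\dots$, draw $rk4^k$ new playouts. If their mean differs from $\theta$ by at least $2^{1-k}$, report the sign of the difference, with certificate $\{(v,k)\}$.
>
> *If $v$ has height $h\ge1$:*
>
> 1. Order the children uniformly at random and create a new test for each. The *leader* is the first child whose test has not reported.
> 2. Give playouts to the leader. After every $g_h$ such playouts, counted over the successive leaders, give one extra playout to each unfinished test.
> 3. As soon as a child is reported winning, take its sign and its certificate. If all are reported refuted, take their common sign and the union of their certificates. In the unchecked version, report them.
> 4. *(Checked version.)* For each $(\ell,k)$ in the certificate, draw $rc_h4^k$ new playouts at $\ell$, where $c_h=4(h+1)^5$. Report if every mean lies on the claimed side of $\theta$, at distance at least $2^{-k-1}\left(\frac1h+\frac1{h+1}\right)$. Otherwise start a new *attempt* at line 1.

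Table 1: The failure-based test.

**Step 1: leaves.** By Hoeffding's inequality, the mean at stage $k$ deviates from $p_\ell$ by $2^{-k}$ or more with probability at most $2e^{-2rk}$. These probabilities sum to at most $e^{-r}$. So, for any fixed $p_\ell$, with probability at least $1-e^{-r}$ a report made at stage $k$ has the right sign and $|p_\ell-\theta|\ge2^{-k}$.

Stage $k$ fails to report only if such a deviation occurs or $|p_\ell-\theta|<3\cdot2^{-k}$. The last stage $k_\ell$ and the duration $T_\ell$ therefore satisfy

$$P(k_\ell\ge k)\le16\kappa2^{-k},\qquad T_\ell\le2rk_\ell4^{k_\ell}. \tag{2}$$

**Step 2: one node.** Imagine the test of each child $j$ run to completion, with duration $T_j$. Let $\mathcal E_j$ be the event that all children before $j$ are reported refuted, and let $L_j$ be the number of playouts that $j$ receives as leader.

Outside $\mathcal E_j$ we have $L_j=0$. If child $i$ is reported winning, the extra playouts complete its test after at most $gT_i$ leader playouts. Hence lines 1–3 use at most $(1+n/g)\sum_jL_j$ playouts, and

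$$L_j\le \mathbf 1_{\mathcal E_j}\min\Big\{T_j,\ \min_{i\ne j\text{ reported winning}}gT_i\Big\}. \tag{3}$$

**Step 3: splitting the duration.** With probability at least $1-\delta$, no leaf test reports a wrong sign. On that event, the first $N$ playouts are unchanged if each leaf is made to report its true sign at time $\min(T_\ell,N+1)$. We analyse this idealized test.

At a leaf, put $U_\ell=0$ and $V_\ell=\min(T_\ell,N+1)$. At a node $v$, let $\mathcal P_j$ be the event that all children other than $j$ are refuted, and put

$$U_v=\Big(1+\frac1d\Big)\Big(\sum_j\mathbf 1_{\mathcal E_j}U_j+\sum_{i\ne j}\min\{V_j,\,g(U_i+V_i)\}\Big),\qquad V_v=\Big(1+\frac1d\Big)\sum_j\mathbf 1_{\mathcal P_j}V_j .$$

By (3) and induction, the duration at $v$ is at most $U_v+V_v$. Moreover, $V_v$ is at most $e$ times the sum of the $V_\ell$ over the leaves pivotal for $v$.

By (2), $\mathbb E\sqrt{V_\ell}\le\bar w:=C\kappa\sqrt r\log^{3/2}N$, with $C$ universal. Let $I_v$ be the expected number of leaves pivotal for $v$. Then

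$$w_v:=\mathbb E\sqrt{V_v}\le\sqrt e\,\bar w\,I_v .$$

**Step 4: pivotal leaves are few.** This is the argument of O'Donnell & Servedio (2007). Let $X_v$ be the indicator that $v$ has sign $+$, and let $K_v$ be the expected cost of SOLVE at $v$. By monotonicity, $\mathrm{Cov}(X_v,X_\ell)=\mathrm{Var}(X_\ell)P(\ell\text{ pivotal})$. Given the run of SOLVE, $X_v$ is known and the unread leaves keep their distribution. Therefore

$$\frac\rho2I_v\le\sum_\ell\mathrm{Cov}(X_v,X_\ell)=\mathbb E\Big[(X_v-\mathbb EX_v)\sum_{\ell\text{ read}}(X_\ell-\mathbb EX_\ell)\Big]\le\frac{\sqrt{K_v}}4 .$$

The last bound is Cauchy–Schwarz, the inner sum being a stopped martingale of variance at most $K_v/4$. It follows that $w_v^2\le\bar w^2\rho^{-2}K_v$.

**Step 5: the remaining cost is that of SOLVE.** Put $u_v=\mathbb EU_v$ and $\pi_j=P(\mathcal E_j)\ge1/n$, so that $K_v=\sum_j\pi_jK_j$. Distinct children are independent, and $\min(x,y)\le\sqrt{xy}$. Thus

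$$\mathbb E\min\{V_j,g(U_i+V_i)\}\le\sqrt g\,w_j(\sqrt{u_i}+w_i)\le u_i/g+g^2w_j^2+\sqrt g\,w_iw_j .$$

The sum over $i\neq j$ is at most $\frac1d\sum_i\pi_iu_i+2g^2n\sum_jw_j^2$. Since $\sum_jK_j\le nK_v$, we get

$$u_v\le\Big(1+\frac1d\Big)^2\Big(\sum_j\pi_ju_j+2g^2n^2\bar w^2\rho^{-2}K_v\Big).$$

Induction on the height gives $u_{\rm root}\le2e^2d^3n^6\bar w^2\rho^{-2}K$. By Markov's inequality, the duration exceeds $N$ with probability at most $2u_{\rm root}/N+w_{\rm root}\sqrt{2/N}$. The claim follows, since $\min(1,x)\le\sqrt x$. □

## 4 Any-time Search in Uniform Trees

This section removes the polynomial factors in $d$ and passes from threshold tests to the choice of a move. The tree is uniform, with $d\ge2$, and we assume:

$$\text{the }p_\ell\text{ are i.i.d., supported by an interval on which their density lies in }[1/\kappa,\kappa]. \tag{4}$$

The easy and difficult settings both satisfy (4), with $\kappa=1$ and $\kappa=1/\epsilon$ respectively.

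### 4.1 The upper bound

**Theorem 2: uniform trees.** *There is an anytime algorithm, depending only on $n$ and $d$, with the following properties under assumption (4).*

*(i) For every $\delta>0$ there is $C=C(n,\kappa,\delta)$ such that, after any $N\ge C\lambda^d$ playouts, the algorithm outputs the principal line with probability at least $1-\delta$.*

*(ii) For every $\beta\in\,]0,\frac12[$ there is $C=C(n,\kappa,\beta)$ such that, for all $N\geq 1$, the expected loss is at most*

$$C\,s^{-d}\min\{1,(\lambda^d/N)^\beta\}.$$

*In particular, taking $\beta=\alpha$, the expected loss is at most $CN^{-\alpha}$ at every depth.*

Probabilities are taken over the tree, the rewards and the randomness of the algorithm.

**Proof:** The algorithm runs SEARCH$(M)$ of Table 2 for $M=1,2,4,\dots$ and gives the output of the last finished run. At time $N$, that run has $M>N/4$. It thus suffices to prove the theorem for SEARCH$(M)$, with $M$ in place of $N$.

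> **SEARCH$(M)$**
>
> 1. Set $t=\lceil\log_2(2+M/\lambda^d)\rceil$, $\ i_0=\lceil d\log_2s\rceil$, $\ r=\lceil\log(8n)\rceil+t$, $\ g_h=n(h+1)^8$, and $[\mathrm{lo},\mathrm{hi}]=[0,1]$.
> 2. For stages $i=2,\dots,i_0+t$:
>    - Create a checked test of the root at each multiple of $2^{-i}$ in $]\mathrm{lo},\mathrm{hi}[$.
>    - Give these tests one playout each in turn, until at most one is unfinished.
>    - Raise lo to the largest threshold reported $+$, and lower hi to the smallest reported $-$. Keep their certificates. Leave the loop if the reports are inconsistent.
> 3. When the loop ends or $M$ playouts have been used, output the line that follows the certificate of lo at max nodes and that of hi at min nodes. Where a certificate is missing, move arbitrarily.

Table 2: Bisection on the value of the game.

After a consistent stage $i$, we have $\mathrm{hi}-\mathrm{lo}\le2^{1-i}$. Each stage therefore has at most three tests.

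Fix $q$ with $\max(\alpha,\beta)<q<\frac12$. By (1), we can fix $\nu$ with

$$\max(\sqrt n,\ s^{1/q})<\nu<\lambda .$$

Below, the constants $c,C>0$ may depend on $n$, $\kappa$ and the fixed exponents. They never depend on $d,h,\theta,r$ or $M$.

**Step 1: the winning probabilities follow a simple pattern.** Let $x_h=x_h(\theta)$ be the probability that a node of height $h$ is winning. For the root, this means that its sign is $-$. Then $x_{h+1}=\varphi(x_h)$, where $\varphi(x)=(1-x)^n$. The fixed point of $\varphi$ is $x^*=1-\xi$, and $|\varphi'(x^*)|=s$.

Define $\theta^*$ by $x_0(\theta^*)=x^*$. By (4), $|x_0-x^*|\ge c|\theta-\theta^*|$ for $\theta\in[0,1]$.

Choose a neighbourhood of $x^*$ on which $|\varphi'|\ge(1+s)/2$. Let $H=H(\theta)\le\infty$ be the first index at which $x_h$ lies outside it. Before $H$, the distance to $x^*$ grows geometrically, so $\sum_{h<H}|x_h-x^*|\le C$. At each of these steps the distance is multiplied by at least $s\exp(-C|x_h-x^*|)$. Hence

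$$s^{-H}\ge c\,|\theta-\theta^*|. \tag{5}$$

The map $\psi=\varphi\circ\varphi$ has derivative $n^2(y-y^{n+1})^{n-1}$, where $y=1-x$. This derivative is strictly unimodal and vanishes at both ends. So the only fixed points of $\psi$ are $0$, $x^*$ and $1$, and $\psi$ moves every other point away from $x^*$.

Let $\bar x_h=x^*$ for $h<H$. From $H$ on, let $\bar x_h$ alternate between $0$ and $1$, starting on the side of $x_H$. As $\psi$ is increasing and $\psi'(0)=\psi'(1)=0$, the distance $|x_{H+j}-\bar x_{H+j}|$ tends to $0$ faster than any geometric sequence, uniformly in $\theta$. In particular $\sum_h|x_h-\bar x_h|\le C$.

Define

$$A(x)=\sum_{j=0}^{n-1}(1-x)^j,\qquad B(x)=\max\{n(1-x)^{n-1},1/n\},\qquad \Lambda_h=\lambda^{\min(h,H)}\nu^{\max(h-H,0)}.$$

The pair $(A,B)$ equals $(\lambda,s)$ at $x^*$, $(n,n)$ at $0$, and $(1,1/n)$ at $1$. The functions $\log A$ and $\log B$ are Lipschitz. Let $(\hat x_h)$ be any sequence in $[0,1]$ with $|\hat x_h-x_h|\le8^{-h}$. Comparing it with $(\bar x_h)$ gives, for $i\le j$,

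$$\prod_{i\le h<j}A(\hat x_h)\le C\frac{\Lambda_j}{\Lambda_i},\qquad\prod_{i\le h<j}B(\hat x_h)\le Cs^{j-i},\qquad\prod_{i\le h<j}F_h(\hat x_h)\le Cn^{(j-i)/2}, \tag{6}$$

where $F_h$ alternates between $A$ and $B$, starting with either.

Three facts follow for a node $v$ of height $h$.

- **(a)** The density of $\mathrm{val}(v)$ is at most $\kappa\prod_{i<h}|\varphi'(x_i)|\le Cs^h$.
- **(b)** At any threshold, a given leaf below $v$ is pivotal for $v$ with probability $\prod_{i<h}(1-x_i)^{n-1}\le C\lambda^{-h}$.
- **(c)** For every $\mu>0$ and all $y\ge1$, $P(|\mathrm{val}(v)-\theta^*|>ys^{-h})\le C_\mu y^{-\mu}$.

To see (c), take $\theta=\theta^*+ys^{-h}$, assuming $\theta\le1$. By (5), $s^{h-H}\ge cy$, so $P(\mathrm{val}(v)>\theta)$ is within $C_\mu y^{-\mu}$ of $0$ or of $1$. It is also at most $\max(x^*,1-x^*)<1$, which excludes the second case for large $y$. The lower tail is treated in the same way.

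**Step 2: checked tests are reliable.** In this step the $p_\ell$ are fixed and different from $\theta$. Call a certificate *$h$-valid* if, for each of its pairs $(\ell,k)$, $p_\ell$ is on the claimed side of $\theta$ at distance at least $2^{-k}/(h+1)$. A valid certificate proves the reported sign.

Put $\delta_h=e^{-r(h+1)}\le(8n)^{-h-1}$. We claim that a test of height $h$ ends almost surely, and that its certificate is $h$-valid with probability at least $1-\delta_h$.

For $h=0$, this follows from Step 1 of Theorem 1. For $h\ge1$, the bar used in line 4 is at distance $2^{-k}/(2h(h+1))$ from both $2^{-k}/h$ and $2^{-k}/(h+1)$. By Hoeffding's inequality, a mean deviates by that amount in a given direction with probability at most $\delta_h^2$.

An attempt is rejected only if the certificate of some child is not $(h-1)$-valid, or if one of at most $n^h$ means deviates. This has probability at most $n\delta_{h-1}+n^h\delta_h^2\le4^{-h}$. An attempt accepts a certificate which is not $h$-valid with probability at most $\delta_h^2$. Summing over attempts gives at most $\frac43\delta_h^2\le\delta_h$, as claimed.

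Given the tree, the attempts are i.i.d. So for any nonnegative quantity $X^\circ$ attached to an attempt,

$$\mathbb E\sum_{\text{attempts}}X^\circ\le f_h\,\mathbb EX^\circ,\qquad f_h=(1-4^{-h})^{-1}. \tag{7}$$

This remains true after averaging over the tree, and $\prod_hf_h<\infty$.

From now on, $\hat x_h$ is the probability that a node of height $h$ is *reported* winning. As $|\hat x_h-x_h|\le\delta_h$, the bounds (6) apply.

**Step 3: splitting the duration and the certificate.** Count durations $T$ in units of $r$ playouts. The *weight* of a certificate is $W=\sum_{(\ell,k)}4^k$. We have $W\le T$, and a check at height $h$ costs $c_hW$.

Put $m_0=1$ and $m_{h+1}=(1+(h+2)^{-8})m_h+c_{h+1}$. Then $m_h\le10(h+1)^6\le g_{h+1}$. To each test of height $h$ we attach nonnegative variables $U,V,Z$, depending only on its subtree and its own randomness, such that

$$T\le U+m_hV,\qquad W\le Z+V. \tag{8}$$

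At a leaf, take $U=Z=0$ and $V=T$.

Now consider one attempt at height $h+1$, with the tests of the children imagined run to completion. Write $g=g_{h+1}$, $m=m_h$ and $\tau=\tau_0\nu^h$, where $\tau_0\geq1$ is a constant chosen in Step 4. Let $\mathcal G_j$ be the event that no child other than $j$ is reported winning, or that $V_i>\tau$ for some $i\ne j$. Define

$$Y_j=2g\Big(m\tau+\sum_{i\ne j}U_i\Big),\qquad S=\sum_j\min(mV_j,Y_j),\qquad V^\circ=\sum_j\mathbf 1_{\mathcal G_j}V_j .$$

Outside $\mathcal G_j$, some child $i\ne j$ is reported winning and satisfies $2gT_i\le Y_j$. So (3) gives

$$\sum_jL_j\le\sum_j\mathbf 1_{\mathcal E_j}U_j+S+mV^\circ. \tag{9}$$

Let $\mathcal J$ consist of the first child, in the chosen order, that is reported winning. If there is none, let $\mathcal J$ consist of all the children. Put

$$Z^\circ=\sum_{j\in\mathcal J}Z_j+S+\frac1g\sum_jU_j .$$

The certificate obtained in line 3 has weight at most $Z^\circ+V^\circ$. There are two cases.

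- It comes from the children in $\mathcal J$. Each $j\in\mathcal J$ has finished, so outside $\mathcal G_j$ we have $W_j\le T_j\le(g+1)T_i\le Y_j$, with $i$ as above. In all cases, $W_j\le Z_j+\mathbf 1_{\mathcal G_j}V_j+\min(V_j,Y_j)$.
- It comes from a later winning child $j$. That child has never been the leader, so $W_j\le T_j\le\sum_iL_i/g$. The claim follows from (9) and $m\le g$.

Including the check, the attempt therefore lasts at most $U^\circ+m_{h+1}V^\circ$, where

$$U^\circ=\big(1+(h+2)^{-8}\big)\Big(\sum_j\mathbf 1_{\mathcal E_j}U_j+S\Big)+c_{h+1}Z^\circ .$$

Let $U$ and $V$ be the sums of $U^\circ$ and $V^\circ$ over all attempts, and let $Z$ be the $Z^\circ$ of the last attempt. Then (8) holds at height $h+1$.

**Step 4: both parts are small.** We show that, at height $h$,

$$w_h:=\mathbb EV^q\le Cs^h,\qquad u_h:=\mathbb EU\le C\Lambda_h. \tag{10}$$

We use throughout that $\mathcal E_j$, $\mathcal G_j$ and $Y_j$ are independent of the variables of child $j$.

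By (2), $w_0\le C$, because $q<\frac12$. Using (7), the subadditivity of $x\mapsto x^q$ and Markov's inequality,

$$w_{h+1}\le f_{h+1}\big(B(\hat x_h)+n^2w_h\tau^{-q}\big)w_h\le f_{h+1}B(\hat x_h)\big(1+n^3w_h\tau_0^{-q}\nu^{-qh}\big)w_h .$$

By (6), there is $C_1$ such that $w_0\prod_{i<h}f_{i+1}B(\hat x_i)\le C_1s^h$. Since $s<\nu^q$, we can choose $\tau_0$ with $eC_1n^3\tau_0^{-q}\sum_h(s/\nu^q)^h\le1$. Induction then gives $w_h\le eC_1s^h$.

Next, let $z_h=\mathbb EZ=z_h'+z_h''$, where $z'_h$ is the part on which the node is reported winning. Put $e_h=\math E S+nu_h/g_{h+1}$, with $S$ built from children of height $h$. A node is reported winning exactly when all its children are reported refuted. So (7) gives

$$z'_{h+1}\le f_{h+1}\big(B(\hat x_h)z''_h+e_h\big),\qquad z''_{h+1}\le f_{h+1}\big(A(\hat x_h)z'_h+e_h\big),$$

$$u_{h+1}\le f_{h+1}\big(1+(h+2)^{-8}\big)A(\hat x_h)\,u_h+C(h+1)^5(z_h+e_h).$$

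As $z_0=u_0=0$, the bounds (6) yield

$$z_h\le C\sum_{i<h}n^{(h-i)/2}e_i,\qquad\frac{u_h}{\Lambda_h}\le C\sum_{i<h}(i+1)^5\,\frac{z_i+e_i}{\Lambda_i}. \tag{11}$$

Let $a_h=\max\{1,\max_{i\le h}u_i/\Lambda_i\}$. Use $\min(x,y)\le x^qy^{1-q}$, Jensen's inequality and $\Lambda_h\ge\nu^h$:

$$\mathbb ES\le n\,m^qw_h\big(2g(m\tau+nu_h)\big)^{1-q}\le C(h+1)^{14}(s/\nu^q)^h\,a_h\Lambda_h .$$

Hence $e_h\le C(h+1)^{-8}a_h\Lambda_h$. The first part of (11) gives the same bound for $z_h$, because $\Lambda_i\le\nu^{i-h}\Lambda_h$ for $i\le h$ and $\sqrt n<\nu$. The second part then becomes

$$a_h\le1+C\sum_{i<h}(i+1)^{-3}a_i .$$

Thus $a_h\le\prod_i(1+C(i+1)^{-3})\le C$, which proves (10).

Put $\gamma=\log(\lambda/\nu)/\log s>0$. By (5) and (10), a test of the root at a fixed threshold $\theta$ satisfies

$$\mathbb EU\le C\lambda^d\min\big\{1,(s^d|\theta-\theta^*|)^{-\gamma}\big\},\qquad\mathbb E(m_dV)^q\le C\nu^{qd}. \tag{12}$$

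**Step 5: the bisection is fast.** Let $R=M/\lambda^d$, and let $D$ be the maximum of $|\mathrm{val}(j)-\theta^*|$ over the children $j$ of the root. The loss is at most $2D$, and $\mathbb ED\le Cs^{-d}$ by (c). This proves (ii) for $R\le1$, so assume $R>1$.

Consider SEARCH without its limit of $M$ playouts. Say that an *error* occurs if some test it creates, when run to completion, returns an invalid certificate. Each test uses new playouts. By Step 2,

$$P(\text{error})\le3(i_0+t)\delta_d\le C/R. \tag{13}$$

The thresholds depend on the tree, so (12) cannot be applied to them directly. We cover them by a fixed set. Attach in advance a test to every pair $(i,\theta)$, where $\theta\in\,]0,1[$ is a multiple of $2^{-i}$.

Fix $y\ge1$. If there is no error and $D\le ys^{-d}$, all thresholds used at stage $i$ lie within $ys^{-d}+2^{2-i}$ of $\theta^*$. Let $\Theta_i$ be the set of the multiples of $2^{-i}$ in $]0,1[$ that lie in this range, after removing one multiple nearest to $\theta^*$. Then

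$$|\Theta_i|\le Cy\max(1,2^{i-i_0}),\qquad|\theta-\theta^*|\ge2^{-i-1}\ \text{ for }\theta\in\Theta_i .$$

A stage does not wait for its slowest test. On the above event, stage $i$ therefore costs at most three times the total duration of the tests attached to $\Theta_i$.

Let $0\le j\le t$. Summing (12) over $i\le i_0+j$ and $\theta\in\Theta_i$ gives

$$\sum\mathbb EU\le Cy\lambda^d\Big(\sum_{i\le i_0}2^{-\gamma(i_0-i)}+2^j\Big)\le Cy2^j\lambda^d,$$

$$\sum\mathbb E(m_dV)^q\le Cy(d+2^j)\nu^{qd}\le Cy2^j\lambda^{qd}.$$

Let $\mathcal B_j$ be the event that there is no error, that $D\le ys^{-d}$, and that the stages up to $i_0+j$ use more than $M$ playouts. Apply Markov's inequality to $\sum U$ and to $(\sum m_dV)^q$. Since $r/R\le C$, we get

$$P(\mathcal B_j)\le Cy2^j(r/R)^q. \tag{14}$$

**Step 6: the loss is small.** Without error, the recommended move has value at least lo, and the root has value at most hi. If the stages up to $i_0+j$ are completed, the loss is thus at most $2^{1-j}s^{-d}$. Therefore

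$$s^d\cdot\text{loss}\le2s^dD\,\mathbf 1_{\{D>ys^{-d}\}}+2y\big(\mathbf 1_{\text{error}}+\mathbf 1_{\mathcal B_0}\big)+\sum_{j=1}^t2^{2-j}\mathbf 1_{\mathcal B_j}+2^{1-t}.$$

Take $y=R^{(q-\beta)/3}$. By (c) with a large $\mu$, the first term has expectation at most $C/R$. By (13) and (14), the other terms have expectation at most

$$C\big(y/R+(y^2+ty)(r/R)^q\big).$$

Both $t$ and $r$ are at most $C\log(2R)$, so the total is at most $CR^{-\beta}$. This proves (ii).

**Step 7: the principal line is found.** The principal line is almost surely unique. Let $\Gamma$ be the smallest distance between $\mathrm{val}(\text{root})$ and the value of a sibling of a node on that line.

The map $\theta\mapsto x_d(\theta)$ is the distribution function of $\mathrm{val}(\text{root})$. So with probability $1-\delta/4$, the threshold $\theta=\mathrm{val}(\text{root})$ satisfies $x_d(\theta)\in[\delta/8,1-\delta/8]$. By Step 1, each $x_h$ with $h<d$ lies between $x^*$ and either $x_d$ or $\varphi^{-1}(x_d)$. For such a $\theta$, we thus have $1-x_h\ge c_\delta>0$ for all $h<d$.

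A leaf $\ell$ ends the principal line exactly when it is pivotal for the root at the threshold $p_\ell$. Condition on this event and on $p_\ell=\theta$. Each sibling along the line then has its original law, conditioned on being refuted at $\theta$. By (a), for $\eta>0$,

$$P(\Gamma\le\eta s^{-d})\le\frac\delta4+\frac{C\eta}{c_\delta}\sum_{h<d}s^{h-d}.$$

Choose $\eta$ so that this is at most $\delta/2$. Choose $j$ with $2^{1-j}\le\eta$, and $y$ with $P(D>ys^{-d})\le\delta/4$. These choices do not depend on $d$. Once $R\ge C(n,\kappa,\delta)$, we have $t\ge j$, and the bounds (13) and (14) sum to at most $\delta/4$.

With probability at least $1-\delta$, there is then no error and $\mathrm{hi}-\mathrm{lo}<\Gamma$. At a max node of the principal line, every other move has value below lo. At a min node, every other move has value above hi. In particular $0<\mathrm{lo}$ and $\mathrm{hi}<1$, so both certificates exist. Being valid, they must select the principal line. This proves (i). □

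### 4.2 The lower bound

The next result is a bounded-error counterpart of the theorem of Tarsi (1983). It covers Monte-Carlo algorithms, since playouts can be simulated from the exact $p_\ell$.

**Theorem 3: optimality.** *Under assumption (4), there are $c,C>0$, depending only on $n$ and $\kappa$, with the following property. An algorithm that reads the exact values of at most $N$ leaves recommends the best move with probability at most*

$$\frac1n+CN\lambda^{-d}.$$

*If $N\le c\lambda^d$, its expected loss is at least $cs^{-d}$. Hence for every $N\geq1$ there is a depth at which every algorithm has expected loss $\Omega(N^{-\alpha})$.*

**Proof:** We use the hybrid argument of O'Donnell *et al.* (2005). We may assume that the algorithm reads exactly $N\le n^d$ distinct leaves $\ell_1,\dots,\ell_N$. Let $p'$ be an independent copy of $p=(p_\ell)$. Let $p^{(i)}$ be $p$ with its coordinates $\ell_1,\dots,\ell_i$ replaced by those of $p'$.

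The tree $p^{(N)}$ has the law of $p$ and is independent of the recommendation. So the recommendation is its best move with probability $1/n$.

Condition on the history before the $i$-th value is read, including the choice of $\ell_i$. Then $p^{(i-1)}$ has the law of $p$, and $p^{(i)}$ is obtained from it by resampling one specified leaf. The best move changes only if the value of the move containing this leaf crosses the largest value of the other moves. This requires the leaf to be pivotal at an independent threshold. By (b), this has probability at most $C\lambda^{-d}$. Summing over $i$ proves the first claim.

For $N\le c\lambda^d$ with $c$ small, the recommendation is therefore wrong with probability at least $1/4$. By (a), some two moves have values within $\eta s^{-d}$ of each other with probability at most $C\eta$, which is at most $1/8$ for a small constant $\eta$. The expected loss is thus at least $\eta s^{-d}/8$.

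For the last claim, take the smallest $d\ge2$ with $N\le c\lambda^d$, and use $s^{-d}=\lambda^{-\alpha d}$. □

## 5 Discussion

Table 3 gives the optimal branching factor and the optimal depth-free exponent for several numbers of moves.

| $n$ | 2 | 10 | 100 | 361 | $n\to\infty$ |
|---|---|---|---|---|---|
| $\lambda$ | 1.62 | 5.06 | 28.9 | 81.3 | $\sim n/\log n$ |
| $\alpha$ | 0.44 | 0.42 | 0.37 | 0.34 | $\sim\log\log n/\log n$ |

Table 3: Optimal rates under assumption (4).

Two costs are involved. Pruning costs $\lambda^d$, and estimating one leaf at the scale of the root gaps costs $s^{2d}$. Theorem 2 shows that they need not be multiplied, and by (1) the second is always the smaller. Once the principal line is known, further playouts can go to its last leaf. The game value can therefore be estimated within $\eta$, at any fixed confidence, with $O(\lambda^d+\eta^{-2})$ playouts.

The results have the following limits.

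- All bounds on the number of playouts assume independent leaves, whereas positions in real games are correlated.
- Theorem 1 concerns a fixed threshold, and compares with SOLVE in random order only.
- The dependence on $n$ of the constants in Theorems 2 and 3 has not been tracked.
- The parameters were chosen to simplify the proofs, and no experiments are reported.

## 6 Conclusion

On uniform random game trees satisfying (4), Monte-Carlo search and alpha-beta have the same optimal branching factor. The best loss rate valid at all depths is $N^{-\alpha}$, and one anytime algorithm reaches it without knowing the leaf distribution. That algorithm rests on three rules:

- Keep a move until it is refuted, as failure-based strategies do.
- Give the other moves a small share of the playouts, so that a hard comparison can be bypassed.
- Raise the confidence with the height, and only on the leaves of the current certificate.

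It remains open whether the same holds for correlated leaves, and with constants independent of the number of moves.
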